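# A Sharp Asymptotic Law for the Reaction Time of Finite-Bit Decentralized Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed decentralized methods obtain linear convergence from reference vectors and a shrinking scale that senders and receivers share exactly. We determine how quickly a network can react when this agreement is disturbed by a small, unknown amount. Suppose that the agents of a strongly connected digraph broadcast $B$ bits per round and share a clock and random bits. The least number of rounds in which they can reduce every mismatch of size between $\epsilon$ and $1$ by a fixed factor is
$$(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{\nu\ln B},$$
where first $\epsilon\to0$ and then $B\to\infty$. Here $\nu$ is the minimum over cuts of the largest fraction of a directed cycle that crosses the cut. The lower bound holds for all randomized algorithms, already on quadratic objectives. The matching method handles smooth objectives whose average satisfies the Polyak-Łojasiewicz condition. After the above delay, it damps each perturbation of its stored vectors or of the objectives linearly in expectation. Perturbations of unknown small size $\delta$ per iteration leave an error $O(\delta\ln\ln(1/\delta))$, and this order is optimal at a fixed bit rate.

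**Index Terms.** Decentralized optimization, communication compression, directed graph, input-to-state stability, communication complexity.

## I. Introduction

We consider $n\ge2$ agents that cooperate over a directed network to solve
$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is known only to agent $i$ and each message has a bounded number of bits.

With exact messages, the Push-Pull/AB method [3], [4] converges linearly on smooth, strongly convex problems. Linear convergence survives quantization if the agents encode differences from shared references at a geometrically shrinking scale [5]–[8]. Liao, Li and Pu [1] developed this approach into the robust compressed push-pull method (RCPP); see also [2]. RCPP tolerates both relative and absolute compression errors on digraphs under the Polyak-Łojasiewicz (PL) condition.

This robustness concerns errors that the sender can see. An unseen error behaves differently. In the notation of [1], the mismatch $E=\mathbf H_C-\mathbf C\mathbf H_y$ between the stored gradient references is conserved by the updates. Every iteration then adds $\gamma_y\mathbf 1^\top E$ to the tracking defect $\mathbf 1^\top(\mathbf Y-\nabla\mathbf F(\mathbf X))$. An arbitrarily small mismatch can therefore produce an unbounded defect. Repair is difficult because neither end of a link knows the size of the mismatch, which may be far above the current scale.

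Self-healing methods recover from such errors using real-valued messages [10]. At finite rates, zooming schemes change a shared scale by a constant factor at a time [9], [11]. For linear plants, zooming gives input-to-state stability with nonlinear gains [11], linear gains are in general impossible [12], and coder mismatch has been studied in [13]. The bit lower bounds in [14], [15] concern solving (1) from scratch. These works do not determine how long a finite-bit network needs to react to a small perturbation, or how that time depends on the directions of its links.

We answer both questions.

- **A lower bound for all algorithms.** On every strongly connected digraph, reacting to all mismatches of size at least $\epsilon$ takes at least $\nu^{-1}\big(\ln\ln(1/\epsilon)/\ln(7n^2B)-n-2\big)$ rounds. The graph parameter $\nu$ equals $1$ on bidirectional networks and $2/n$ on the directed ring.
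- **A matching method.** For large $B$, a method with common randomness attains the leading constant under smoothness and the PL condition. It satisfies a convolution bound for arbitrary sequences of perturbations between iterations, without knowing their times or sizes.
- **The optimal gain.** At a fixed bit rate, the best amplification factor valid for all drifts of size between $\epsilon$ and $1$ has order $\ln\ln(1/\epsilon)$.

Table I places these results among related methods.

**Table I. Linearly convergent methods and perturbations of their stored vectors.**

| References | Messages | Graph | Objective | Recovery guarantee |
|---|---|---|---|---|
| [5]–[7] | quantized | undirected | strongly convex | not addressed |
| [8] | quantized | directed | strongly convex | not addressed |
| [1], [2] | compressed | directed | PL | not addressed |
| [10] | real | balanced directed | strongly convex | linear |
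| this paper | $B$ bits, common randomness | directed | PL | linear after an asymptotically optimal delay |

The closest techniques concern the comparison of two $N$-bit integers. Hashing and noisy binary search solve that problem with $O(\log N)$ bits [16], [17], which is optimal [20], [21]. With $t$ messages, round elimination [18] gives the lower bound $\Omega(N^{1/t}/t^2)$ [19]. The loss in $t$ is too large for our purpose, so we prove a bound that implies $\Omega(tN^{1/t})$. We also use modulo coding with side information [22], [23], periodic quantization of random projections [24], and two-party simulation across a cut [25].

Section II defines the model and Section III describes the method. Section IV gives its convergence guarantee, Section V proves optimality, and Section VI concludes. Proofs are in the Appendix.

### A. Notation

The norm is Euclidean, $e_1$ is the first coordinate vector, and $[z]_+=\max\{z,0\}$. An edge $(j,i)$ lets agent $j$ transmit to agent $i$. A cut is a nonempty proper subset $S$ of the agents. An edge crosses $S$ if exactly one of its endpoints lies in $S$. The diameter of the digraph is $D$. To flood a message is to forward it for $D$ rounds.

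## II. Problem Formulation

### A. Graphs and objectives

**Assumption 1.** The digraph $\mathcal G$ is fixed and strongly connected.

We define the *alternation rate* of $\mathcal G$ by
$$\nu=\min_{\text{cuts }S}\ \max_{\text{directed cycles }\mathcal C}\ \frac{\text{number of edges of }\mathcal C\text{ that cross }S}{\text{length of }\mathcal C}.\tag{2}$$

**Remark 1.** Every edge lies on a cycle of length at most $D+1\le n$, and a cycle that crosses a cut does so at least twice. Hence $2/(D+1)\le\nu\le1$. If all links are bidirectional, cycles of length two give $\nu=1$. On the directed ring, $\nu=2/n$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ attains its minimum $f^*$ and satisfies $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$. We write $\kappa=L/\mu$.

### B. Finite-bit algorithms and reaction time

In a *$B$-bit algorithm*, every agent broadcasts one string in $\{0,1\}^B$ to its out-neighbors in each synchronous round, and maintains an output in $\mathbb R^p$. Agents know $\mathcal G$, $L$, $\mu$, their identities and the round number. They observe fresh common randomness in each round. Local memory and computation are unrestricted.

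A lower bound needs a notion of mismatch that does not refer to the variables of a particular method. For $\theta\in[0,1]$, let $P_\theta$ be the problem in which every agent has the objective $\frac\mu2\|x-\theta e_1\|^2$.

**Definition 1.** Run an algorithm for $k_0$ rounds on $P_\theta$ and on $P_{\theta'}$, with the same randomness. Given a cut $S$, form a *merged network*: agents in $S$ keep their objectives and states from the first run, and the others keep theirs from the second. Continue the algorithm on this network.

The algorithm *reacts in $k$ rounds at resolution $\epsilon$* if the following holds for some $k_0$. For every $S$ and all $\theta,\theta'$ with $|\theta-\theta'|\ge\epsilon$, with probability at least $2/3$, all outputs at time $k_0+k$ are within $|\theta-\theta'|/(2n)$ of the merged problem's minimizer.

The *reaction time* $k^*(\epsilon,B)$ is the least such $k$ over all $B$-bit algorithms.

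**Remark 2.** The definition asks only for a fixed-factor reduction of the mismatch. With real-valued messages, $D$ rounds suffice for every $\epsilon$. A merged state can result from restoring checkpoints of two slightly different runs. It can also result from link errors alone, if the messages crossing the cut before time $k_0$ are replaced by those of the two separate runs.

## III. A Scale-Searching Compressed Method

The method combines a routine that estimates the size of the current error with a routine that reduces an error of known size.

Agent $i$ stores a table $Z_i=(x_i,y_{i1},\dots,y_{in})\in\mathbb R^d$, where $d=(n+1)p$. Its output is $x_i$, and $y_{ij}$ estimates $\nabla f_j/L$. Define
$$R_i=\max\Big\{\big\|y_{ii}-\tfrac1L\nabla f_i(x_i)\big\|,\ \big\|\tfrac1n\textstyle\sum_jy_{ij}\big\|\Big\},\qquad R=\max\Big\{\max_iR_i,\ \max_{i,j}\|Z_i-Z_j\|\Big\}.$$
Agent $i$ knows $R_i$, but no agent knows the residual $R$. Passing through $y_{jj}$ and $\nabla f_j(x_j)/L$ gives $\|y_{ij}-\nabla f_j(x_i)/L\|\le3R$. The PL condition implies $\mu\operatorname{dist}(x,\arg\min f)\le\|\nabla f(x)\|$ [26]. Therefore
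$$\|x_i-x_j\|\le R,\qquad\|\nabla f(x_i)\|\le4LR,\qquad\operatorname{dist}(x_i,\arg\min f)\le4\kappa R.\tag{3}$$

Fix a tolerance $\zeta\in(0,1/20]$. The following parameters do not depend on $B$:
$$\begin{gathered}
K=8nd,\qquad J=\lceil2\kappa\ln(240K^2\sqrt\kappa)\rceil,\qquad Q=\lceil800K^2\kappa\sqrt d\rceil,\\
K_1=36K^2\sqrt\kappa\,(n+1)(J+2),\qquad c=2K(2+K_1),\qquad C_0=16c^3,\\
\beta=\frac2\zeta,\qquad\eta=\frac{\zeta\,2^{-\beta-3}}{2+K_1},\qquad H=\Big\lceil\frac{\nu((J+4)D+2)}\zeta\Big\rceil,\qquad r=\lceil\log_{3/2}(H/\eta)\rceil.
\end{gathered}$$
For $B\ge B_0:=(16rHC_0)^{1/\zeta}$, set
$$W=\lfloor B/(4rH)\rfloor,\qquad M=W^H-3,\qquad\Theta=(M/C_0)^{1/(1+\zeta)},\qquad A=C_0\Theta.$$
Since $\ln(M/C_0)\ge H\ln(B/(8rH))-\ln(2C_0)$ and $H\ge3$, we have
$$\ln\Theta\ge\frac{1-\zeta}{1+\zeta}H\ln B,\qquad\Theta\ge C_0^\beta.\tag{4}$$

### A. Locating the size of the error

The *signature* of a table $Z$ at a threshold $a>0$ consists of the $r$ residues
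$$\lfloor\langle\omega_l,Z\rangle/a\rfloor\bmod8,\qquad l=1,\dots,r.$$
The vectors $\omega_l$ are common, independent and uniform on $[0,d^{-1/2}]^d$, and are redrawn each round. Two signatures *conflict* if some pair of corresponding residues differs by a value other than $0,\pm1$ modulo $8$.

The routine **Locate** takes a common list $0<a_1\le a_2\le\cdots$ of fewer than $W^H$ thresholds. Put $a_0=0$.

1. Agent $i$ sets $m_i$ to the largest index with $a_{m_i}<R_i$, or to $0$ if there is none.
2. For $\lceil H/\nu\rceil$ rounds, agent $i$ broadcasts $m_i$ and the signatures of $Z_i$ at all available indices $m_i+qW^h$, where $1\le q<W$ and $0\le h<H$. It replaces $m_i$ by the maximum of $m_i$, the received values $m_j$, and the indices at which a received signature conflicts with that of $Z_i$.
3. The agents compute $m^*=\max_im_i$ by $D$ rounds of max-consensus and return $\hat a=a_{m^*}$.

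Each message has at most $4rHW\le B$ bits. The search gains one base-$W$ digit whenever it passes between two agents with distant tables, which is why $\nu$ governs its speed.

### B. Reducing an error of known size

The routine **Refine**$(s)$ uses the accuracy $\Delta=s/(24\sqrt\kappa)$. The code of a vector $v$ is the coordinatewise rounding of $v\sqrt d/\Delta$, reduced modulo $Q$. A receiver with side information $v'$ takes the congruent integer vector nearest to $v'\sqrt d/\Delta$ and multiplies it by $\Delta/\sqrt d$.

1. Agent $1$ floods the code of $Z_1$. Every agent, including agent $1$, decodes it using its own table and adopts the result.
2. For $l=0,\dots,J$, every agent $j$ floods the code of $\nabla f_j(x_j)/L$. Every agent $i$ decodes it using $y_{ij}$ and stores the result in $y_{ij}$. If $l<J$, it then sets $x_i\leftarrow x_i-\frac1n\sum_jy_{ij}$.
3. An agent whose table has moved by more than $K_1s/2$ restores its original table.

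This takes $(J+2)D$ rounds, with at most $n+d\lceil\log_2Q\rceil\le B$ bits per message.

### C. The complete method

Every agent also stores a *control pair*, consisting of a scale $s\ge0$ and a stride $\sigma\in(0,1]$. We map all scales into $[0,1)$ by
$$\psi(s)=\frac\zeta2\int_{-\infty}^{\ln s}(1+|z|)^{-1-\zeta}\,dz,\qquad\psi(0)=0.$$
Given $s$, let $a(z)=\psi^{-1}(\psi(s)+z)$ if $\psi(s)+z<1$, and $a(z)=\infty$ otherwise.

> **Algorithm 1: one iteration.** The default start is $Z_i=0$ and $(s,\sigma)=(0,1)$.
>
> 1. Broadcast a fresh common $r$-bit random hash of $(s,\sigma)$. Flood an alarm if a received hash differs from one's own. On an alarm, set $(s,\sigma)\leftarrow(0,1)$.
> 2. Let $\xi=A\sigma(\Theta/\sigma)^{1/\beta}$. Obtain $\hat a$ by running Locate on the positive finite numbers among
> $$2Ks,\quad a(\xi),\quad a(\sigma),\ a(2\sigma),\ \dots,\ a(M\sigma).$$
> 3. If $\hat a<2Ks$, take a *refinement step*: run Refine$(s)$ and set $s\leftarrow s/4$.
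> 4. Otherwise, wait for $(J+2)D$ rounds and take a *search step*. Apply the first rule that fits, and then set $s\leftarrow\hat a$.
>    - *Restart:* if $a(\xi)\le\hat a$, set $\sigma\leftarrow1$.
>    - *Expand:* if $a(M\sigma)\le\hat a$, set $\sigma\leftarrow\Theta\sigma$.
>    - *Shrink:* set $\sigma\leftarrow\sigma/\Theta$.

Expansion requires $M\sigma<1$, so $\sigma$ stays in $(0,1]$. Control pairs range over the countable set reachable from $(0,1)$. The hash assigns independent uniform strings to the elements of this set. Equal control pairs remain equal. If unequal pairs escape Line 1, an agent reads any index beyond its own list as the last one.

An iteration takes
$$T=\lceil H/\nu\rceil+(J+4)D+1\le(1+\zeta)H/\nu\tag{5}$$
rounds, so $T=O(\zeta^{-1}D\kappa\ln(np\kappa))$. The restart rule makes the search time independent of how small $s$ and $\sigma$ were before a perturbation.

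## IV. Convergence Analysis

We allow the following perturbations.

**Assumption 3.** Just before iteration $t\ge1$, each table may be shifted by a vector of norm at most $w_t$. Each $f_i$ may also be replaced by a function whose gradient differs from the previous one by at most $Lw_t$ everywhere. Assumption 2 continues to hold. The numbers $w_t$ are deterministic and unknown to the agents. The perturbations may depend on the past, but not on future randomness.

A superscript $t$ denotes a value at the start of iteration $t$, after the perturbation, and $\mathbb E_t$ conditions on the history up to that point. Write $U=\max\{R,s\}$. Terms of the form $u(1+|\ln u|)^\alpha$ are zero at $u=0$.

The first two lemmas describe the routines.

**Lemma 1.** Locate always returns $\hat a=0$ or $\hat a<R$. With probability at least $1-\eta$, every listed threshold $a\le R/K$ satisfies $a\le\hat a$.

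*Proof.* See Appendix A.

**Lemma 2.** Let $R'$ be the residual after Refine$(s)$. Then $|R'-R|\le K_1s$. If $R\le2K^2s$, then $R'\le s/8$.

*Proof.* See Appendix B.

The next lemma provides two Lyapunov functions. One controls the error during a search, and the other measures progress.

**Lemma 3.** Suppose that Assumptions 1–3 hold, $B\ge B_0$, and the control pairs agree. Let
$$\rho=2^{-1+3\zeta},\qquad\alpha=\frac{1+\zeta}{\log_2\Theta}\le1,\qquad\gamma=\frac\zeta{16K^2}.$$
There are functions $V_1,V_2$ of $(R,s,\sigma)$ with
$$U\le V_1\le2U,\qquad U\le V_2\le64\,U(1+|\ln U|)^\alpha,\tag{6}$$
such that:

(a) $U^{t+1}\le(1+K_1)U^t+3w_{t+1}$;

(b) $\mathbb E_tV_1^{t+1}\le V_1^t+6w_{t+1}$;

(c) $\mathbb E_tV_2^{t+1}\le\rho V_2^t$ whenever $3w_{t+1}<\gamma U^t$.

*Proof.* See Appendix C.

**Theorem 1.** Suppose that Assumptions 1–3 hold, $\zeta\in(0,1/20]$ and $B\ge B_0$. Start Algorithm 1 from arbitrary tables and a common control pair, and let $w_0\ge U^0$. Then, for all $t\ge0$,
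$$\mathbb E\,U^t\le C\sum_{l=0}^tw_l\Big(\frac23\Big)^{[\,t-l-\tau(w_l)/T\,]_+},\qquad\tau(w)=(1+10\zeta)\frac{\ln(1+|\ln w|)}{\nu\ln B}.\tag{7}$$
Terms with $w_l=0$ vanish, and $C$ depends only on $n,p,\kappa,\zeta$.

If the initial control pairs differ, the first iteration resets them with probability at least $1-\eta$. Conditionally on this event, (7) holds for any $w_0\ge R^0$.

*Proof.* See Appendix D.

**Remark 3.** By (3), estimate (7) controls the consensus error and the distance to the solution set. A perturbation of size $w$ contributes $O(w)$ for $\tau(w)$ rounds and then decays linearly. Without perturbations, convergence is linear from arbitrary tables. If the perturbations are bounded by $\delta$, then
$$\limsup_{t\to\infty}\mathbb E\,R^t\le C\delta\,(4+\tau(\delta)/T).\tag{8}$$

**Remark 4.** For fixed $\zeta$, the threshold $B_0$ is polynomial in $n,p,\kappa$. Any smaller $B\ge1$ can be handled by spreading each message over several rounds. This multiplies $T$ and $\tau$ by a constant.

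## V. Optimality

The lower bound rests on the following trade-off between the number and the lengths of messages.

**Lemma 4.** Alice and Bob hold distinct $N$-bit integers. Suppose that a public-coin protocol sends $t$ messages of fixed lengths $m_1,\dots,m_t\ge1$. If its transcript identifies the larger integer with probability at least $2/3$ on every input, then
$$\prod_{q=1}^t(7m_q)\ge N/18.$$

*Proof.* See Appendix E.

**Theorem 2.** Under Assumption 1, for all $B\ge1$ and $0<\epsilon\le1/2$,
$$k^*(\epsilon,B)\ge\frac1\nu\left(\frac{\ln\ln(1/\epsilon)}{\ln(7n^2B)}-n-2\right).\tag{9}$$
For $B\ge B_0$, Algorithm 1 reacts at resolution $\epsilon$ within $\tau(\epsilon)+C'$ rounds, where $C'$ is independent of $\epsilon$ and $B$. Any sufficiently large multiple of $T$ can serve as $k_0$. Consequently,
$$\lim_{B\to\infty}\liminf_{\epsilon\to0}\frac{k^*(\epsilon,B)\ln B}{\ln\ln(1/\epsilon)}=\lim_{B\to\infty}\limsup_{\epsilon\to0}\frac{k^*(\epsilon,B)\ln B}{\ln\ln(1/\epsilon)}=\frac1\nu.\tag{10}$$

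*Proof.* See Appendix F.

**Remark 5.** No finite bit rate gives a reaction time bounded uniformly in $\epsilon$. For large $B$, halving the leading term requires squaring the bandwidth. A bidirectional path and a directed ring both have diameter $n-1$, yet the leading term on the ring is $n/2$ times larger.

Randomization is also necessary. Deterministic comparison of $N$-bit integers needs $\Omega(N)$ bits [27], so the reduction in Appendix F gives a deterministic reaction time of $\Omega(\ln(1/\epsilon)/(nB))$.

The last result shows that the doubly logarithmic factor in (8) is needed even when only the objectives change.

**Theorem 3.** Fix $B,T\ge1$, $\epsilon\in(0,1]$, and a $B$-bit algorithm with a given initial state. Consider objectives $\frac\mu2\|x-\theta_i^te_1\|^2$ whose centers start at zero and move by at most $\delta$ once every $T$ rounds. Suppose that there are $G\ge0$ and $b_t\to0$ with the following property. For every $\delta\in[\epsilon,1]$ and every such motion, each agent's expected distance to the minimizer at round $tT$ is at most $b_t+G\delta$. Then
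$$G+1\ge\frac{\log_2(N/2)}{7nTB},\qquad N=1+\lfloor\log_4(1/\epsilon)\rfloor.$$

*Proof.* See Appendix G.

## VI. Conclusions

Under smoothness and the PL condition, a finite-bit network can damp perturbations of unknown size linearly after a doubly logarithmic delay. This delay is unavoidable, and for large bandwidth its leading constant is determined by the alternation rate of the digraph.

The method uses common randomness, a shared clock and $n+1$ vectors per agent. Its guarantee covers perturbations between iterations, with reliable links within an iteration. Whether the same constant is attainable with private randomness, or with a bounded number of vectors per agent, remains open.

## References

[1] Y. Liao, Z. Li, and S. Pu, "A linearly convergent robust compressed push-pull method for decentralized optimization," arXiv:2303.07091, 2023.

[2] Y. Liao, Z. Li, S. Pu, and T.-H. Chang, "A robust compressed push-pull method for decentralized nonconvex optimization," arXiv:2408.01727, 2024.

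[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[4] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

[5] Y. Kajiyama, N. Hayashi, and S. Takai, "Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions," *IEEE Trans. Autom. Control*, 2021.

[6] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[7] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304, 2021.

[8] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," arXiv:2104.03649, 2021.

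[9] A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, "Distributed optimization with finite bit adaptive quantization for efficient communication and precision enhancement," arXiv:2409.05418, 2024.

[10] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

[11] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Autom. Control*, 2007.

[12] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Syst. Control Lett.*, 2006.

[13] T. Kameneva and D. Nešić, "Robustness of quantized control systems with mismatch between coder/decoder initializations," *Automatica*, 2009.

[14] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[15] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

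[16] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, 1993.

[17] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[18] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, 1998.

[19] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model," *J. Comput. Syst. Sci.*, 2008.

[20] E. Viola, "The communication complexity of addition," *Combinatorica*, 2015.

[21] M. Braverman and O. Weinstein, "A discrepancy lower bound for information complexity," *Algorithmica*, 2016.

[22] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," *ICML*, 2020.

[23] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," *ICLR*, 2021.

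[24] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[25] A. Das Sarma et al., "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, 2012.

[26] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," *ECML PKDD*, 2016.

[27] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

## Appendix: Proofs

### A. Proof of Lemma 1

If $\|Z-Z'\|\le a$, corresponding floors in the two signatures differ by at most one, because $\|\omega_l\|\le1$. A conflict at $a$ therefore certifies $a<R$. Every positive index held by an agent is certified in this way or by a local residual. This proves the first claim.

Suppose instead that $\|Z-Z'\|\ge8da$. Some coordinate of $Z-Z'$ has magnitude at least $8\sqrt d\,a$. Conditionally on the other coordinates of $\omega_l$, the number $\langle\omega_l,Z-Z'\rangle/a$ is uniform on an interval of length at least $8$. With probability at least $1/3$ it lies in $[2,6]$ modulo $8$, which forces a conflict. Thus the signatures fail to conflict with probability at most $(2/3)^r$.

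Let $m^\circ$ be the largest index with $a_{m^\circ}\le R/K$. We may assume $m^\circ\ge1$. If $R=R_i$ for some $i$, then $m_i\ge m^\circ$ from the start.

Otherwise $R=\|Z_i-Z_j\|$ for some $i,j$. Sort the $n$ numbers $\|Z_l-Z_i\|$. Two consecutive ones differ by at least $R/n$. Splitting there gives a cut across which all tables are at distance at least $R/n\ge8da_{m^\circ}$.

By (2), some cycle crosses this cut on at least a fraction $\nu$ of its edges. Averaging over starting points gives a walk of $\lceil H/\nu\rceil$ steps around this cycle with at least $H$ crossings. The walk depends only on the tables.

Follow the walk at one edge per round, and consider the deficit $m^\circ-m_i$ of the current agent. It starts below $W^H$ and never increases. Suppose that it lies in $[W^h,W^{h+1})$ at a crossing. The sender then transmits a signature at an index $m_i+qW^h\in(m^\circ-W^h,m^\circ]$. Except with conditional probability $(2/3)^r$, the receiver finds a conflict, and the deficit falls below $W^h$. After $H$ crossings the deficit is at most zero, except with probability $H(2/3)^r\le\eta$. ∎

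### B. Proof of Lemma 2

Moving every table by at most $z$ changes $R$ by at most $2z$. Step 3 therefore gives the first claim.

Let $b=2K^2s$ and suppose $R\le b$. Since $b/\Delta=48K^2\sqrt\kappa$, the choice of $Q$ ensures correct decoding whenever $\|v-v'\|\le8\sqrt\kappa\,b$. All receivers then obtain the same vector, within $\Delta$ of $v$.

After Step 1, the agents thus share a table $(x^0,y_1,\dots,y_n)$ within $\Delta$ of $Z_1$. Write $g^l=\nabla f(x^l)/L$. By (3) and the triangle inequality,
$$\|g^0\|\le5b,\qquad\|\nabla f_j(x^0)/L-y_j\|\le5b.$$
Hence the first gradients are decoded correctly.

While decoding remains correct, the tables stay equal and $x^{l+1}=x^l-g^l-e^l$ with $\|e^l\|\le\Delta$. Smoothness gives
$$f(x^{l+1})\le f(x^l)-\tfrac L2\|g^l\|^2+\tfrac L2\Delta^2.$$
For $F_l=2(f(x^l)-f^*)/L$, smoothness and the PL condition give $\|g^l\|^2\le F_l\le\kappa\|g^l\|^2$. Therefore $F_{l+1}\le(1-1/\kappa)F_l+\Delta^2$, and
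$$\|g^l\|^2\le25\kappa b^2e^{-l/\kappa}+\kappa\Delta^2.$$
Each step has length at most $7\sqrt\kappa\,b$. The next local gradient, divided by $L$, is then within $8\sqrt\kappa\,b$ of its side information. By induction, all decoding is correct.

Each of the $n+1$ blocks moves by at most $9\sqrt\kappa\,b$ in each of the $J+2$ stages. The total is at most $K_1s/2$, so no table is restored. The choice of $J$ gives $\|g^J\|\le\sqrt{2\kappa}\,\Delta$. Hence $R'\le\|g^J\|+\Delta\le s/8$. ∎

### C. Proof of Lemma 3

Write $w=w_{t+1}$, and mark values at the next iteration by $+$. The perturbation changes $R$ by at most $3w$. A search step leaves the tables unchanged and has $2Ks\le s^+\le R$. Together with Lemma 2, this proves (a).

Call a state *locked* if $R\le2Ks$, *near* if $2Ks<R\le2K^2s$, and *far* otherwise. Call the iteration *good* if the event of probability at least $1-\eta$ in Lemma 1 occurs. A locked state with $s>0$ always takes a refinement step. A far state takes a search step in every good iteration.

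*1) The first function.* Let $V_1=R+|R-s|$, so that $U\le V_1\le2U$. Before the perturbation, the following hold.

- A search step lowers $V_1$ by $s^+-s\ge s$.
- A refinement from a locked or near state gives the value $s/4\le V_1$.
- A refinement from a far state has probability at most $\eta$ and raises $V_1$ by at most $(2K_1+1)s$.

Since $\eta(2K_1+1)\le1-\eta$, the expected change is nonpositive. The perturbation adds at most $6w$, which proves (b).

*2) A property of $\psi$.* If $v>0$, $v\ge Ku\ge0$, $u'\ge u/c$ and $v'\le cv$, then
$$\psi(v')-\psi(u')\le C_0\big(\psi(v)-\psi(u)\big).\tag{11}$$
Indeed, the logarithm of the integrand defining $\psi$ is $2$-Lipschitz, and $[\ln u,\ln v]$ has length at least one. Extending a finite end by $\ln c$ adds at most $e^2c^2\ln c$ times the integral over the unit subinterval at that end. Finally, $1+2e^2c^2\ln c\le C_0$.

*3) The second function.* For a far state, define
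$$g=\psi(R)-\psi(s),\qquad g_0=\psi(R)-\psi(R/K),$$
$$P=\sigma\max\Big\{1,\Big(\frac g{A\sigma}\Big)^\beta\Big\},\qquad\bar P=\min\{P,\Theta^2\},\qquad\Phi=2+\log_\Theta\frac{A\bar P}{g_0}.$$
Since $A\bar P\ge g\ge g_0$, we have $\Phi\ge2$. Set $\Phi=0$ in locked states and $\Phi=1$ in near states. Let $V_2=U2^\Phi$.

Integration over $[\ln R-1,\ln R]$ gives $g_0\ge\frac\zeta8(1+|\ln R|)^{-1-\zeta}$. By (4), $\Theta\ge8C_0/\zeta$. In far states $U=R$, so in all states
$$\Phi\le6+(1+\zeta)\log_\Theta(1+|\ln U|).$$
This proves (6). For the rest of the proof assume $3w<\gamma U$.

*4) Locked and near states.* Here $s>0$ and $3w\le s/8$. A refinement gives $R^+\le s/4=s^+$, so the next state is locked and $V_2^+\le V_2/4$.

A search step can occur only from a near state. It gives $R^+\le2R\le2Ks^+$ and $U^+\le(1+\gamma)U\le2^\zeta U$. The next state is again locked, and $V_2^+\le2^{\zeta-1}V_2$. Thus (c) holds in these states.

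*5) Far states, good iterations.* The step is a search, so $R/2\le R^+\le2R$ and $U^+\le2^\zeta U$. We claim that
$$\Phi^+\le\Phi-1+\zeta.\tag{12}$$
This is immediate unless the next state is far, so assume that it is. By (11), $g^+\le C_0g$ and $g_0^+\ge g_0/C_0$. Since $\log_\Theta C_0\le\zeta$, it suffices to prove $\bar P^+\le\bar P/\Theta$.

For every offset $z$ used in Line 2, Lemma 1 gives
$$a(z)\le\hat a\ \Rightarrow\ g\ge z,\qquad\qquad a(z)>\hat a\ \Rightarrow\ \psi(R/K)-\psi(s)\le z.\tag{13}$$
The first implication holds in every iteration, good or not.

*Restart.* Here $g\ge\xi$, so $\bar P\ge\Theta$. Also $\sigma^+=1$, which gives $P^+=1$.

*Expand.* Since $a(\xi)>\hat a$, relations (13) and (11) give $g\le C_0\xi$. Hence $P\le C_0^\beta\Theta\le\Theta^2$, so $\bar P=P$. Moreover, $g\ge M\sigma=A\Theta^\zeta\sigma$ gives $P\ge\Theta^2\sigma$. Therefore
$$P^+\le\max\{\Theta\sigma,\ C_0^\beta\Theta^{1-\beta}P\}\le P/\Theta.$$

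*Shrink.* Let $m\le M$ be the least positive integer with $a(m\sigma)>\hat a$. Then $\psi(s^+)\ge\psi(s)+(m-1)\sigma$, so (13) gives $\psi(R/K)-\psi(s^+)\le\sigma$. Because the next state is far, $R/K\ge Ks^+$. Now (11) yields $g^+\le C_0\sigma=A\sigma^+$. Thus $P^+=\sigma/\Theta\le\bar P/\Theta$.

This proves (12).

*6) Far states, arbitrary iterations.* By (a), $U^+\le(2+K_1)U$. We claim that $\Phi^+\le\Phi+\beta+1$, and may again assume that the next state is far.

Then $s^+\ge s/4$ implies $R^+\ge s$. Since $|R^+-R|\le K_1s+R/2$, the numbers $R$ and $R^+$ are within a factor $c$ of each other. Thus (11) again gives $g^+\le C_0g$ and $g_0^+\ge g_0/C_0$.

A restart lowers $\bar P$, by the first implication in (13). In every other case $\sigma^+/\sigma\in\{1/\Theta,1,\Theta\}$, so $P^+\le C_0^\beta\Theta^{\beta-1}P\le\Theta^\beta P$. Hence $\bar P^+\le\Theta^\beta\bar P$, which proves the claim.

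Combining the last two parts,
$$\mathbb E_tV_2^+\le\big(2^{-1+2\zeta}+\eta(2+K_1)2^{\beta+1}\big)V_2=\big(2^{-1+2\zeta}+\zeta/4\big)V_2\le\rho V_2.\qquad∎$$

### D. Proof of Theorem 1

Fix the final iteration $t$, and define
$$\Psi^l=\min\{V_1^l,\ \rho^{t-l}V_2^l\},\qquad\Gamma(w,m)=w\min\{1,\ \rho^m(1+|\ln w|)^\alpha\}.$$
Since $\alpha\le1$, the function $\Gamma$ is nondecreasing in $w$, and $\Gamma(zw,m)\le z(1+\ln z)\Gamma(w,m)$ for $z\ge1$. By (6),
$$U^t\le\Psi^t,\qquad\Psi^l\le64\,\Gamma(U^l,t-l).$$
For $l<t$, put $m=t-l-1$ and $w=w_{l+1}$. We show that
$$\mathbb E_l\Psi^{l+1}\le\Big(1+\frac6{(1+m)^2}\Big)\Psi^l+C_1\Gamma(w,m),\tag{14}$$
with $C_1$ depending only on $n,p,\kappa,\zeta$.

If $3w\ge\gamma U^l$, Lemma 3(a) bounds $U^{l+1}$ by a constant multiple of $w$, and (14) follows. If $3w<\gamma U^l$ and $\Psi^l=\rho^{m+1}V_2^l$, then Lemma 3(c) gives $\mathbb E_l\Psi^{l+1}\le\Psi^l$.

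In the remaining case, $w\le U^l\le V_1^l=\Psi^l$, and Lemma 3(b) gives $\mathbb E_l\Psi^{l+1}\le\Psi^l+6w$. This proves (14) if $w\le U^l/(1+m)^2$. Otherwise $|\ln U^l|\le|\ln w|+2\ln(1+m)$. From $V_1^l\le\rho^{m+1}V_2^l$ and (6), we then obtain
$$1\le64\rho^m(1+|\ln w|)^\alpha+128\rho^m\ln(1+m).$$
As $1/2\le\rho\le2/3$, the last term is at most $1/2$ for all $m$ beyond an absolute constant $m_0$. Hence $\rho^m(1+|\ln w|)^\alpha\ge\min\{1/128,2^{-m_0}\}$. So $w$ is at most a constant multiple of $\Gamma(w,m)$, which completes the proof of (14).

The product of the factors $1+6/(1+m)^2$ is bounded. Iterating (14) gives
$$\mathbb EU^t\le C\sum_{l=0}^t\Gamma(w_l,t-l).$$
Now $\Gamma(w,m)=w\rho^{[m-\ell(w)]_+}$, where
$$\ell(w)=\frac{(1+\zeta)\ln(1+|\ln w|)}{(1-3\zeta)\ln\Theta}.$$
By (4) and (5), and since $\zeta\le1/20$,
$$T\ell(w)\le\frac{(1+\zeta)^3}{(1-3\zeta)(1-\zeta)}\cdot\frac{\ln(1+|\ln w|)}{\nu\ln B}\le\tau(w).$$
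This proves (7).

If the initial control pairs differ, they differ across some edge. Their hashes coincide with probability $2^{-r}\le\eta$. After an alarm, all agents have the pair $(0,1)$ and unchanged tables, and the remaining randomness is independent of the hash. The preceding argument then applies. ∎

### E. Proof of Lemma 4

We use an input distribution of the kind used in [20], [21]. Choose a length uniformly from $\{0,\dots,N-1\}$ and a uniform binary string $z$ of that length. Both inputs begin with $z$. Their next bits are opposite, with a uniformly chosen order, and all remaining bits are independent and uniform. Fix the public coins so that the success probability under this distribution is at least $2/3$.

*1) An energy for rectangles.* Each partial transcript corresponds to a rectangle $\mathcal A\times\mathcal B$ of inputs. Let $a(z)$ and $b(z)$ be the fractions of the extensions of $z$ that lie in $\mathcal A$ and $\mathcal B$. Write their values at the two children of $z$ as
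$$a(z)(1\pm u(z)),\qquad b(z)(1\pm v(z)),$$
with $u=0$ if $a=0$ and $v=0$ if $b=0$. With $\varnothing$ denoting the empty string, define
$$\Lambda(\mathcal A\times\mathcal B)=a(\varnothing)b(\varnothing)+\sum_{|z|<N}2^{-|z|}a(z)b(z)\big(u(z)^2+v(z)^2\big).$$
The full rectangle has energy $1$.

*2) One message.* Suppose that Alice sends $m$ bits, which partitions $\mathcal A$ into sets $\mathcal A_j$. We claim that
$$\sum_j\Lambda(\mathcal A_j\times\mathcal B)\le7m\,\Lambda(\mathcal A\times\mathcal B).\tag{15}$$
Let $q_j(z)$ be the probability of message $j$ when Alice's input is uniform among the extensions of $z$ in $\mathcal A$. Let $h(z)\in[0,m]$ be the entropy of this distribution in nats, with $h=0$ if $a=0$. Put
$$\phi(h)=h-\frac{h^2}{4m},\qquad F(z)=a(z)b(z)\phi(h(z)).$$
On $[0,m]$ we have $0\le\phi\le m$ and $1/2\le\phi'\le1$. Let $\bar F(z)$ be the average of $F$ over the two children of $z$.

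Fix $z$ with $ab>0$. Let $\chi=\pm1$ be Alice's next bit, which has probabilities $(1\pm u)/2$. Let $X$ be the change in $h$ on passing to that child. Then $\mathbb EX=-I$, where $I$ is the mutual information between $\chi$ and the message. We have
$$\begin{aligned}
\frac{\bar F-F}{ab}&=\mathbb E\big[(1+\chi v)\phi(h+X)\big]-\phi(h)\\
&=\phi'(h)\,\mathbb EX-\frac{\mathbb EX^2}{4m}+v\,\mathbb E\big[\chi(\phi(h+X)-\phi(h))\big]+uv\,\phi(h)\\
&\le-\frac I2-\frac{\mathbb EX^2}{4m}+|v|\,\mathbb E|X|+m|uv|\\
&\le-\frac I2+mv^2+m|uv|.
\end{aligned}$$
Let $u_j$ be the analogue of $u$ for $\mathcal A_j$. Then $u=\sum_jq_ju_j$, and Pinsker's inequality gives $2I\ge\sum_jq_j(u_j-u)^2=\sum_jq_ju_j^2-u^2$. Using $2|uv|\le u^2+v^2$, we obtain
$$ab\sum_jq_j(u_j^2+v^2)\le4(F-\bar F)+ab\big((1+2m)u^2+(1+6m)v^2\big).$$
If $ab=0$, all terms vanish. Multiply by $2^{-|z|}$ and sum over $z$. The terms $F-\bar F$ telescope to at most $F(\varnothing)\le m\,a(\varnothing)b(\varnothing)$. Adding the root terms proves (15).

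The same argument applies when Bob speaks. The rectangles of the complete transcripts therefore have total energy at most $\prod_q(7m_q)$.

*3) Success requires energy.* Given $z$, a complete transcript has probability $ab(1+u)(1-v)$ under one order of the inputs and $ab(1-u)(1+v)$ under the other. The total variation distance between the two transcript laws is thus $\sum ab|u-v|$, summed over transcripts. Success with probability $2/3$ forces its average over $z$ to be at least $1/3$.

For each $z$ we have $\sum ab=1$. The Cauchy–Schwarz inequality now gives
$$\frac19\le\frac1N\sum_{|z|<N}2^{-|z|}\sum_{\text{transcripts}}ab\,(u-v)^2\le\frac2N\prod_q(7m_q).\qquad∎$$

### F. Proof of Theorem 2

*1) Lower bound.* Suppose that an algorithm reacts in $k$ rounds. Let $S$ attain the minimum in (2), and let $N=\lfloor\log_2(1/\epsilon)\rfloor$.

Given distinct $N$-bit integers, Alice and Bob divide them by $2^N$ to obtain $\theta$ and $\theta'$. Using public coins and no communication, they simulate the first $k_0$ rounds on $P_\theta$ and $P_{\theta'}$, respectively. Alice then simulates the agents in $S$ of the merged network, and Bob simulates the others.

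The merged minimizer lies between $\theta e_1$ and $\theta'e_1$, at distance at least $|\theta-\theta'|/n$ from each. With probability at least $2/3$, Alice can therefore identify the larger input by comparing $\theta$ with the first coordinate of one of her final outputs.

It remains to carry out the simulation with few messages. Give an edge weight $1-\nu$ if it crosses $S$, and weight $-\nu$ otherwise. Every cycle has nonpositive weight. Let $\pi(i)$ be the maximum weight of a possibly empty walk ending at $i$. Then $0\le\pi(i)\le n-1$, and every edge $(j,i)$ satisfies
$$\pi(i)+\nu\ge\pi(j)+\mathbf 1\{(j,i)\text{ crosses }S\}.$$
Assign the phase $\lfloor\nu l+\pi(i)\rfloor$ to the state and broadcast of agent $i$ at time $k_0+l$. Phases do not decrease along any dependency, and they increase by at least one along a dependency across the cut. Each party can thus compute its phase-$q$ broadcasts from the other party's broadcasts of phases at most $q-1$.

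Let the parties alternate, with message $q=0,1,\dots$ containing the sender's broadcasts of phases $q-1$ and $q$. An agent has at most $\lceil2/\nu\rceil\le n$ broadcasts in two consecutive phases, so each message has at most $n^2B$ bits. The final outputs have phase at most $\lfloor\nu k\rfloor+n-1$. Including Alice's answer, at most $\nu k+n+1$ messages are needed. Lemma 4 gives
$$(7n^2B)^{\nu k+n+1}\ge\frac N{18}\ge\frac{\ln(1/\epsilon)}{25}.$$
Since $7n^2B\ge28$, this proves (9).

*2) Upper bound.* On $P_\theta$, the default start has $U^0\le1$. Theorem 1 gives $\mathbb EU^t\le C(2/3)^t$, uniformly in $\theta$. By (3), each table is within $(4\kappa+6n)R$ of $(\theta e_1,0,\dots,0)$.

Let $\delta=|\theta-\theta'|\in[\epsilon,1]$. At any sufficiently late iteration, with probability at least $0.9$, both runs have $U\le\epsilon/(8\kappa+12n)$. The merged residual and all scales are then at most $2\delta$. Except with probability $\eta<0.1$, the control pairs agree or are reset, and (7) applies with $w_0=2\delta$.

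Since $\tau(2\delta)\le\tau(\epsilon)$, after $\tau(\epsilon)/T+O(1)$ iterations we have $\mathbb ER\le\delta/(80n\kappa)$. By Markov's inequality and (3), all outputs are then within $\delta/(2n)$ of the minimizer with conditional probability at least $0.9$. The total failure probability is below $1/3$.

Finally, $\zeta$ can be arbitrarily small and $\ln(7n^2B)/\ln B\to1$. This proves (10). ∎

### G. Proof of Theorem 3

Choose $t_0$ such that $b_t\le\epsilon$ for $t\ge t_0$, and let $m=\lceil6n(G+1)\rceil\le7n(G+1)$. For $j=0,\dots,N-1$, consider the following motion. All centers stay at zero through step $t_0$. The center of agent $1$ then moves by $\delta_j=4^{-j}$ at each of the next $m$ steps.

The final minimizer is $(m\delta_j/n)e_1$. By Markov's inequality, with probability at least $1/2$ the output of agent $2$ lies within $2(G+1)\delta_j\le m\delta_j/(3n)$ of it. These $N$ balls are disjoint.

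For fixed randomness, that output is determined by the at most $mTB$ bits that agent $1$ has broadcast since the motion began. It can therefore lie in the correct ball for at most $2^{mTB}$ values of $j$. Averaging over the randomness gives $2^{mTB}\ge N/2$, which proves the claim. ∎
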